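\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\FF}{\mathbb F}
\newcommand{\sR}{\mathsf R}
\newcommand{\sK}{\mathsf K}
\newcommand{\sS}{\mathsf S}
\newcommand{\sX}{\mathsf X}
\newcommand{\sY}{\mathsf Y}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\Stab}{\overline{\Sigma}^{\,\mathrm{stab}}}
\newcommand{\Tw}{\overline{\Sigma}^{\,\mathrm{tw}}}

\title{Planar Entropy Inequalities and a Six-Party Counterexample\\ for XS-Stabiliser States}
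\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stabiliser states obey the balanced linear rank inequalities that follow from common information. Ni, Buerschaper and Van den Nest asked whether this remains true for XS-stabiliser states, whose stabilising operators may contain the gate $\mathrm{diag}(1,\mathrm i)$ and need not commute. They also asked whether each such state has all the Schmidt ranks of a single Pauli stabiliser state. Both answers are negative. We construct an XS-stabiliser state of six parties and a purifier whose entropy vector lies outside the closed cone generated by stabiliser states of all local dimensions.

Among the tree inequalities of Dougherty, Freiling and Zeger in distinct parties, we determine exactly which survive. Such an inequality, in reduced form, holds for all XS-stabiliser states if and only if an associated graph is planar. The planar inequalities include those of Ingleton and Kinser. They hold for every state that is the unique fixed vector of a group of products of local abelian shifts and arbitrary local phases. These states therefore generate exactly the stabiliser cone for four parties. The five-party case remains open.
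\end{abstract}

\section{Introduction}

\subsection{Background}

A state shared by $N$ parties assigns to each set $J$ of parties the von Neumann entropy $S(J)$ of its reduced state. These numbers always satisfy strong subadditivity and weak monotonicity. For stabiliser states they satisfy much more. Linden, Mat\'u\v{s}, Ruskai and Winter \cite{LMRW}, and independently Gross and Walter \cite{GW}, proved that these states obey the Ingleton inequality \cite{Ingleton}
\begin{equation}\label{ing}
 I(A:B)\le I(C:D)+I(A:B|C)+I(A:B|D). \tag{ING}
\end{equation}
It is further shown in \cite{LMRW} that no other inequality is needed for four parties. For more parties, stabiliser states also obey the inequalities of Kinser \cite{Kinser} and those which Dougherty, Freiling and Zeger \cite{DFZ} derived from common information.

These results have a single source: up to local terms, the entropies of a stabiliser state are the logarithms of indices of subgroups of an abelian group. We ask how far the results extend when this description is lost.

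\subsection{Stabilisers which do not commute}

A small enlargement of the Pauli group already raises the question. Let $\sX$ be the bit flip and $\sS=\mathrm{diag}(1,\mathrm i)$. An \emph{XS-stabiliser state} \cite{NBV} is a state of qubits which is, up to a scalar, the only vector fixed by some group of tensor products of elements of $\langle e^{\mathrm i\pi/4},\sX,\sS\rangle$. The group need not be abelian. Ni, Buerschaper and Van den Nest introduced this formalism and showed that it describes topological models with non-abelian anyons. The XP formalism \cite{WBB} allows other roots of unity in place of $\mathrm i$.

Across any one cut, an XS-stabiliser state is locally equivalent to a Pauli stabiliser state, which may depend on the cut \cite{NBV}. Section~3.3 of \cite{NBV} asks whether a single Pauli stabiliser state has the correct Schmidt rank on all cuts at once, and whether the inequalities of \cite{LMRW} hold for XS-stabiliser states. We know of no earlier answer to either question.

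\subsection{Planar and non-planar inequalities}

It turns out that some of the inequalities survive and others fail. Our positive results concern \emph{twisted stabiliser states}, which are the unique fixed vectors of groups built from local abelian shifts and arbitrary local phases (Definition~\ref{def:tw}). This class contains the stabiliser states of all local dimensions and the XS- and XP-stabiliser states. We prove the following.

\begin{enumerate}
\item Twisted stabiliser states satisfy a family of inequalities indexed by planar graphs (Theorem~\ref{thm:planar}). The family includes those of Ingleton and Kinser, so the four-party cone of \cite{LMRW} is unchanged.
\item For reduced tree inequalities, as defined in Section~\ref{sec:tree}, planarity is also necessary. Each non-planar one is violated by an XS-stabiliser state for which its left side is one bit and its right side is zero (Theorem~\ref{thm:tree}).
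\item For every $N\ge6$, some XS-stabiliser state has an $N$-party entropy vector outside the stabiliser cone (Theorem~\ref{thm:six}).
\end{enumerate}

The second result shows that the first cannot come from a general supply of common informations. We use a counting argument with potentials and flows instead. The counterexamples come from the Mermin--Peres magic square \cite{Mermin,Peres}. The link between planarity and such operator identities is due to Arkhipov \cite{Arkhipov}, in the setting of non-local games.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} fixes notation and states the results we use from \cite{LMRW}. Section~\ref{sec:ineq} describes the inequalities. In Section~\ref{sec:tw} we compute the entropies of twisted stabiliser states and prove the planar inequalities. Section~\ref{sec:xs} contains the counterexamples, and Section~\ref{sec:concl} lists what is left open.

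\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are to base $2$. The set of parties is $\cX$, we put $J^c=\cX\setminus J$, and unions are written by juxtaposition. For disjoint sets,
\[
 I(A:B|C)=S(AC)+S(BC)-S(ABC)-S(C),\qquad I(A:B)=I(A:B|\emptyset).
\]
The same notation is used for the Shannon entropy $H$ of random variables.

A pure state of $N+1$ parties defines an \emph{$N$-party entropy vector} $(S(J))_J$, where $J$ runs over the subsets of the first $N$ parties. The last party is the purifier. A party may hold any number of qubits or qudits. We write $\Stab_N$ for the closed convex cone generated by the $N$-party entropy vectors of pure stabiliser states, over all the abstract error groups allowed in \cite{LMRW}, and so over all local dimensions.

\subsection{Stabiliser states and common information}

A \emph{poly-matroid} is a monotone submodular set function $h$ with $h(\emptyset)=0$. Put $h(A|B)=h(AB)-h(B)$. A \emph{common information} of $A$ and $B$ is a new element $\zeta$, in a poly-matroid extending $h$, such that
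\[
 h(\zeta|A)=h(\zeta|B)=0,\qquad h(\zeta)=h(A)+h(B)-h(AB).
\]

\begin{theorem}[\cite{LMRW}]\label{thm:LMRW}
\leavevmode
\begin{enumerate}
\item[(a)] For a pure stabiliser state with local dimensions $d_x$, the function $h(J)=S(J)+\sum_{x\in J}\log d_x$ is a poly-matroid in which any two sets have a common information.
\item[(b)] The cone $\Stab_4$ is cut out by non-negativity, strong subadditivity, weak monotonicity and the permutations of \eqref{ing}.
\end{enumerate}
\end{theorem}

Note that $h$ and $S$ give the same value to $I(A:B|C)$ whenever $A,B,C$ are disjoint.

\section{Linear rank inequalities}\label{sec:ineq}

\subsection{Graph inequalities}

Let $1,\dots,n$ be distinct parties. For each $k\ge3$ choose two distinct parties $r_k,s_k<k$, called the \emph{children} of $k$. Choose also two distinct parties $o,o'\le n$, called the \emph{roots}. These data define the \emph{graph inequality}
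\begin{equation}\label{eq:graph}
 I(1:2)\le I(o:o')+\sum_{k=3}^n I(r_k:s_k|k).
\end{equation}
Its \emph{graph} $\Gamma$ has vertices $1,\dots,n$, the edge $12$, and the edges $kr_k$ and $ks_k$ for $k\ge3$. No edge is added for the pair of roots.

\begin{example}\label{ex:kinser}
In \eqref{ing}, the initial edge is $AB$, and the roots $C$ and $D$ both have children $A,B$. Kinser's inequality for $N\ge4$ parties, in the labelling of \cite{LMRW}, can be rearranged as
\[
 I(2:3)\le I(1:2)+I(3:N|1)+\sum_{k=4}^N I(2:k-1|k).
\]
With the parties ordered as $2,3,\dots,N,1$, this is a graph inequality. Its graph is the wheel with hub $2$ and rim $3,4,\dots,N,1$, with one spoke removed. Both graphs are planar.
\end{example}

\subsection{Tree inequalities}\label{sec:tree}

Call the vertices $k\ge3$ \emph{inner}. We call \eqref{eq:graph} a \emph{tree inequality} if each inner vertex occurs exactly once in the list $o,o',r_3,s_3,\dots,r_n,s_n$. The inner vertices then form at most two trees, which descend from those roots that are inner.

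These are the inequalities of \cite[Theorem~3]{DFZ} in which the variables are distinct parties and no term has two equal arguments. They follow from a common information of $1$ and $2$, so stabiliser states satisfy all of them.

A tree inequality is \emph{reduced} if its roots are not adjacent in $\Gamma$. Restricting to this case loses nothing. If $n\ge3$, then $n$ is a root, say $o=n$. If $o'$ is adjacent to it, say $o'=r_n$, then
\[
 I(n:o')+I(o':s_n|n)=I(o':n\,s_n)\ge I(o':s_n),
\]
with equality when party $n$ is trivial. The inequality is therefore equivalent to the shorter one in which $n$ is deleted and the roots are $s_n,o'$. Repeating this step leads to a reduced inequality or to $I(1:2)\le I(1:2)$.

\subsection{A six-party inequality}

The variables of a tree may also be replaced by overlapping sets of parties \cite{DFZ}. We need one such instance, and include its short derivation.

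\begin{proposition}\label{prop:six}
Every vector in $\Stab_6$ satisfies
\begin{equation}\label{eq:six}
\begin{split}
 I(CD:E)\le{}& I(A:E)+I(B:C|A)+I(D:E|AC)\\
 &+I(D:F|AB)+I(C:E|BD)+I(CD:E|F).
\end{split}
\end{equation}
\end{proposition}

\begin{proof}
It is enough to treat a single stabiliser state. Take $h$ from Theorem~\ref{thm:LMRW}(a), and let $\zeta$ be a common information of $CD$ and $E$. Submodularity and monotonicity give $h(\zeta XZ)+h(\zeta YZ)\ge h(\zeta Z)+h(XYZ)$, that is,
\[
 h(\zeta|Z)\le h(\zeta|XZ)+h(\zeta|YZ)+I(X:Y|Z).
\]
Since $h(\zeta|\cdot)$ does not increase when the condition is enlarged, we obtain
\begin{align*}
 h(\zeta|F)&\le I(CD:E|F), & h(\zeta|AB)&\le h(\zeta|BD)+h(\zeta|F)+I(D:F|AB),\\
 h(\zeta|BD)&\le I(C:E|BD), & h(\zeta|A)&\le h(\zeta|AB)+h(\zeta|AC)+I(B:C|A),\\
 h(\zeta|AC)&\le I(D:E|AC), & h(\zeta)&\le h(\zeta|A)+I(A:E).
\end{align*}
The sum of these six inequalities is \eqref{eq:six}.
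\end{proof}

\section{Entropies of twisted stabiliser states}\label{sec:tw}

\subsection{Twisted stabiliser states}

Let each party $x$ have an orthonormal basis indexed by a finite abelian group $T_x$. We regard $T_x$ as a subgroup of $T=\prod_{x\in\cX}T_x$. Let $\mathcal M_x$ be the group of unitaries
\[
 \ket{y}\longmapsto\lambda(y)\ket{y+t},\qquad t\in T_x,\quad \lambda:T_x\to U(1)\text{ arbitrary}.
\]

\begin{definition}\label{def:tw}
A \emph{twisted stabiliser state} is a pure state which is, up to a scalar, the only vector fixed by some subgroup of $\bigotimes_x\mathcal M_x$. The closed convex cone generated by the $N$-party entropy vectors of such states is $\Tw_N$.
\end{definition}

The class is closed under merging parties. It contains the XS- and XP-stabiliser states, with any distribution of the qubits among the parties. It also contains the stabiliser states of \cite{LMRW}. Indeed, a maximal abelian subgroup $Q$ of an abstract error group $W$ has one-dimensional joint eigenspaces, and the abelian group $W/Q$ permutes them regularly. Hence $\Stab_N\subseteq\Tw_N$.

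The following normal form is an instance of the orbit states of Van den Nest \cite{VdN}.

\begin{lemma}\label{lem:normal}
After local shifts, a twisted stabiliser state has the form
\[
 \ket\psi=|V|^{-1/2}\sum_{y\in V}f(y)\ket y,
\]
where $V$ is a subgroup of $T$ and $f:V\to U(1)$. For each $t\in V$ there are functions $\lambda_{t,x}:T_x\to U(1)$ with
\begin{equation}\label{eq:local}
 f(y+t)=f(y)\prod_{x\in\cX}\lambda_{t,x}(y_x)\qquad(y\in V).
\end{equation}
\end{lemma}

\begin{proof}
Let $V$ be the group of shifts performed by elements of the stabilising group $G$. The projection onto the span of a coset of $V$ commutes with $G$. By uniqueness, $\ket\psi$ is supported on one coset, which we shift to $V$. Invariance under an element with shift $t$ gives \eqref{eq:local}. In particular, all amplitudes on $V$ have the same modulus.
\end{proof}

\subsection{The entropy formula}

Fix a state as in Lemma~\ref{lem:normal}. Let $V_J$ be the group of elements of $V$ that vanish outside $J$. For $v\in V_J$ and $w\in V_{J^c}$, put
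\begin{equation}\label{eq:beta}
 \beta(v,w)=\frac{f(y+v+w)\,f(y)}{f(y+v)\,f(y+w)}.
\end{equation}
This does not depend on $y\in V$. By \eqref{eq:local}, replacing $y$ by $y+t$ multiplies it by
\[
 \prod_x\frac{\lambda_{t,x}(y_x+v_x+w_x)\,\lambda_{t,x}(y_x)}{\lambda_{t,x}(y_x+v_x)\,\lambda_{t,x}(y_x+w_x)},
\]
and each factor is $1$ because $v_x=0$ or $w_x=0$. Evaluating $\beta(v,w)$ at $y+v'$ and $\beta(v',w)$ at $y$ gives $\beta(v+v',w)=\beta(v,w)\beta(v',w)$. The same holds in the second argument.

Thus $\beta$ is a bicharacter on each $V_J\times V_{J^c}$, and its values do not depend on $J$. It is defined only on pairs with disjoint supports. Set
\begin{align*}
 N_x&=\{w\in V_{\{x\}^c}:\ \beta(v,w)=1\text{ for all }v\in V_{\{x\}}\}, & N_J&=\bigcap_{x\in J}N_x,\\
 L_J&=\{v\in V_J:\ \beta(v,w)=1\text{ for all }w\in N_J\}, & \mu(J)&=|L_J|\,|N_J|,
\end{align*}
with $N_\emptyset=V$. For a single party, $L_x=V_{\{x\}}$.

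\begin{proposition}\label{prop:entropy}
Every reduced state of $\ket\psi$ is proportional to a projection, and
\[
 S(J)=\log|V|-\log\mu(J).
\]
\end{proposition}

For XS-stabiliser states the first assertion is in \cite{NBV}.

\begin{proof}
Let $L^0\le V_J$ and $N^0\le V_{J^c}$ be the two kernels of $\beta$ on $V_J\times V_{J^c}$. Distinct cosets of $V_J+V_{J^c}$ in $V$ have disjoint projections onto $J$, and also onto $J^c$. The coefficient matrix of $\ket\psi$ across the cut is therefore block diagonal, with $|V|/(|V_J||V_{J^c}|)$ non-zero blocks.

By \eqref{eq:beta}, each block equals $|V|^{-1/2}(\beta(v,w))_{v,w}$ up to phases on its rows and columns. The rows of $(\beta(v,w))$ are characters of $V_{J^c}$, each repeated $|L^0|$ times. Hence each block has $|V_J|/|L^0|$ non-zero singular values, and these are all equal. The Schmidt spectrum is thus flat, of rank $|V|/(|L^0||V_{J^c}|)$.

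Finally, $N^0\le N_J\le V_{J^c}$, and $\beta$ induces a perfect pairing of $V_J/L^0$ with $V_{J^c}/N^0$. The annihilator of $N_J/N^0$ is $L_J/L^0$, so $|L_J||N_J|=|L^0||V_{J^c}|$.
\end{proof}

We shall use the following bound. If $P\le V_J$ and $M\le N_J$ are subgroups with $\beta(P,M)=1$, then
\begin{equation}\label{eq:ann}
 |P|\,|M|\le\mu(J).
\end{equation}
This holds because $P/(P\cap L_J)$ embeds in the character group of $N_J/M$.

\subsection{Potentials and flows}

Let $\Gamma$ be a connected graph whose vertices are some of the parties, among them party $1$.

A \emph{potential} on $\Gamma$ is a family $p=(p_i)$ with $p_i\in T_i$, such that $p_i-p_j\in L_{ij}$ for every edge $ij$. Since $\Gamma$ is connected, $p_i-p_j\in V_{ij}$ for every pair of vertices.

A \emph{flow} is a family $w$ of elements $w_{ij}=-w_{ji}\in N_{ij}$, indexed by the oriented edges. Its \emph{divergence} at $i$ is $(\partial w)_i=\sum_jw_{ij}\in N_i$. The divergences sum to zero. If they vanish outside two distinct vertices $o,o'$, we call $w$ an \emph{$o$--$o'$ flow}. Its \emph{value} is then $(\partial w)_o=-(\partial w)_{o'}\in N_{oo'}$.

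If $\beta$ extended to a bicharacter on $V\times V$, summation by parts would show that $p_o-p_{o'}$ pairs trivially with the value of every $o$--$o'$ flow. This is Tellegen's theorem on electrical networks \cite{Tellegen}. Without such an extension, we need planarity. It enters through the following standard fact about plane diagrams, whose proof by contraction is the one used in \cite{Arkhipov}.

\begin{lemma}\label{lem:plane}
Take a connected plane graph, with loops and parallel edges allowed. Form the free group with one generator for each oriented edge, opposite orientations being inverse. Let $c_i$ be the product of the edges leaving vertex $i$, in clockwise order. Then some product of conjugates of the $c_i$, with each vertex used once, equals $1$.
\end{lemma}

\begin{proof}
Changing the starting edge only conjugates $c_i$. If an edge $e$ leads from $i$ to $j\ne i$, we may therefore write $c_i=\alpha e$ and $c_j=e^{-1}\gamma$. Contracting $e$ gives a plane graph in which the merged vertex has the word $\alpha\gamma=c_ic_j$. By induction we may assume that there is a single vertex. Its loops do not cross, so one of them has cyclically adjacent ends. Cancelling these ends and repeating reduces the word to $1$.
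\end{proof}

Write $Y=\sum_iN_i$, the sum being over the vertices of $\Gamma$.

\begin{proposition}\label{prop:flow}
Let $\Gamma$ be connected and planar, and let $o\ne o'$ be vertices.
\begin{enumerate}
\item[(a)] Suppose that $\Gamma$ remains planar when a new edge $oo'$ is added. Then $\beta(p_o-p_{o'},u)=1$ for every potential $p$ and every value $u$ of an $o$--$o'$ flow.
\item[(b)] In general, there is a homomorphism $\tau$ from the group of $o$--$o'$ flows to $Y$ with the following property. If $w$ has value $u$ and $\tau(w)\in N_o+N_{o'}$, then $\beta(p_o-p_{o'},u)=1$ for every potential $p$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a potential $p$, and put $f_i(y)=f(y+p_i-p_1)$ for $y\in V$. For $v\in N_i$, define an operator on the span of $\{\ket y:y\in V\}$ by
\[
 U_i(v)\ket y=\frac{f_i(y+v)}{f_i(y)}\ket{y+v}.
\]
This is the shift by $v$ conjugated by the diagonal matrix $D_i=\mathrm{diag}(f_i)$, so $U_i$ is a representation of the abelian group $N_i$. Evaluating \eqref{eq:beta} at $y+p_j-p_1$ gives
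\begin{equation}\label{eq:compare}
 U_i(v)=\beta(p_i-p_j,v)\,U_j(v)\qquad(v\in N_{ij}).
\end{equation}
The factor is $1$ when $ij$ is an edge.

We claim that any product of operators $U_i(v)$ with total shift zero is a scalar. For $t\in V$, define
\[
 W_t\ket y=\prod_{x\in\cX}\lambda_{t,x}\bigl((y-p_1)_x\bigr)\,\ket{y+t}.
\]
By \eqref{eq:local}, the ratio $f_i(y+t)/f_i(y)$ is the same product with only the factor $x=i$ altered. Hence $D_i^{-1}W_tD_i$ is the shift by $t$ times a phase depending only on $y_i$. It commutes with the shift by any $v\in N_i$, because $v_i=0$. So $W_t$ commutes with every $U_i(v)$. A product with total shift zero is diagonal, and a diagonal matrix that commutes with all the $W_t$ is a scalar. This proves the claim.

Now let $w$ be an $o$--$o'$ flow with value $u$. Label each oriented edge $ij$ by $U_i(w_{ij})$. By \eqref{eq:compare}, opposite orientations have inverse labels. The labels leaving $i$ commute, and their product is $U_i((\partial w)_i)$. This product is $U_o(u)$ at $o$, it is $U_{o'}(u)^{-1}$ at $o'$, and it is the identity elsewhere.

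For (a), label the new edge from $o'$ to $o$ by $U_{o'}(u)$. By \eqref{eq:compare}, the labels at each vertex still commute. Their product is now the identity at every vertex except $o$, where it is the scalar $\beta(p_o-p_{o'},u)$. Lemma~\ref{lem:plane} shows that this scalar is $1$.

For (b), apply Lemma~\ref{lem:plane} to a fixed drawing of $\Gamma$. It gives
\[
 U_o(u)=Q\,U_{o'}(u)\,Q^{-1},
\]
where $Q$ is the value of a fixed word in the labels. Let $\tau(w)\in Y$ be the total shift of $Q$. It is an integer combination of the $w_{ij}$ whose coefficients depend on neither $p$ nor $w$.

Suppose that $\tau(w)=v+v'$ with $v\in N_o$ and $v'\in N_{o'}$. By the claim, $Q$ is a scalar multiple of $U_o(v)U_{o'}(v')$. Both factors commute with $U_{o'}(u)$, since this operator is proportional to $U_o(u)$. Hence $U_o(u)=U_{o'}(u)$, and \eqref{eq:compare} finishes the proof.
\end{proof}

\subsection{The planar inequalities}

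\begin{theorem}\label{thm:planar}
Every twisted stabiliser state satisfies every graph inequality \eqref{eq:graph} whose graph is planar.
\end{theorem}

\begin{proof}
For $k\ge2$, let $\Gamma_k$ be the subgraph induced on $1,\dots,k$. It is connected and planar. Let $\cP_k$ be its group of potentials, and let $\cD_k\le\bigoplus_{i\le k}N_i$ be the group of divergences of its flows. Define
\[
 \Theta_k=\log\frac{|V|\,|\cP_k|\,|\cD_k|}{\mu(1)\cdots\mu(k)}.
\]
We have $|\cP_2|=|L_{12}|$ and $|\cD_2|=|N_{12}|$, so $\Theta_2=I(1:2)$ by Proposition~\ref{prop:entropy}. The theorem follows once we prove
\begin{equation}\label{eq:theta}
 \Theta_k\ge\Theta_{k-1}-I(r_k:s_k|k)\quad(3\le k\le n),\qquad\qquad \Theta_n\le I(o:o').
\end{equation}

\emph{Adding a vertex.} Write $r=r_k$ and $s=s_k$. Let $M$ be the group of elements of $N_{rsk}$ that are values of $r$--$s$ flows in $\Gamma_{k-1}$.

Flows on the two new edges have $|N_{rk}||N_{sk}|$ distinct divergences. Such a divergence lies in $\cD_{k-1}$ exactly when $w_{rk}=w_{ks}\in M$. Therefore
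\begin{equation}\label{eq:D}
 |\cD_k|=|\cD_{k-1}|\,\frac{|N_{rk}|\,|N_{sk}|}{|M|}.
\end{equation}
Next, consider the homomorphism
\[
 \cP_{k-1}\times L_{rk}\times L_{sk}\longrightarrow V_{rsk},\qquad (p,v,v')\longmapsto p_r-p_s-v-v'.
\]
A triple lies in its kernel exactly when $v=p_r-p_k$ and $v'=p_k-p_s$ for some $p_k\in T_k$, which is then unique. So the kernel is isomorphic to $\cP_k$.

Suppressing the vertex $k$ in $\Gamma_k$ shows that $\Gamma_{k-1}$ remains planar with a new edge $rs$. By Proposition~\ref{prop:flow}(a), $p_r-p_s$ pairs trivially with $M$. So do $v$ and $v'$, because $M\le N_{rk}\cap N_{sk}$. By \eqref{eq:ann}, the image has order at most $\mu(rsk)/|M|$. Thus
\begin{equation}\label{eq:P}
 |\cP_k|\ge|\cP_{k-1}|\,\frac{|L_{rk}|\,|L_{sk}|\,|M|}{\mu(rsk)}.
\end{equation}
The factor $|M|$ cancels in the product of \eqref{eq:D} and \eqref{eq:P}, leaving
\[
 \Theta_k-\Theta_{k-1}\ge\log\frac{\mu(rk)\,\mu(sk)}{\mu(rsk)\,\mu(k)}=-I(r:s|k).
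\]

\emph{The roots.} Now let $M\le N_{oo'}$ be the group of values of all $o$--$o'$ flows in $\Gamma$, and let $m$ be the index of $N_o+N_{o'}$ in $Y$.

Project $\cD_n$ to $\bigoplus_{i\ne o,o'}N_i$. The kernel is isomorphic to $M$. Since divergences sum to zero, the image lies in the kernel of the surjective summation map $\bigoplus_{i\ne o,o'}N_i\to Y/(N_o+N_{o'})$. Hence
\[
 |\cD_n|\le\frac{|M|}{m}\prod_{i\ne o,o'}|N_i|.
\]
The $o$--$o'$ flows with $\tau(w)\in N_o+N_{o'}$ form a subgroup of index at most $m$. Their values therefore form a group $M'\le M$ of order at least $|M|/m$.

By Proposition~\ref{prop:flow}(b) and \eqref{eq:ann}, the map $p\mapsto p_o-p_{o'}$ on $\cP_n$ has an image of order at most $\mu(oo')/|M'|$. If $p$ lies in its kernel, then $p_o=p_{o'}=0$, and $p_i=p_i-p_o\in V_{\{i\}}=L_i$ for every other $i$. Hence
\[
 |\cP_n|\le\frac{m\,\mu(oo')}{|M|}\prod_{i\ne o,o'}|L_i|.
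\]
Multiplying the two bounds gives
\[
 \Theta_n\le\log\frac{|V|\,\mu(oo')}{\mu(o)\,\mu(o')}=I(o:o'),
\]
which completes the proof of \eqref{eq:theta}.
\end{proof}

\subsection{The four-party entropy cone}

\begin{corollary}\label{cor:four}
Twisted stabiliser states, and in particular XS- and XP-stabiliser states, satisfy the Ingleton inequality and all of Kinser's inequalities. Moreover, $\Tw_4=\Stab_4$.
\end{corollary}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:planar} and Example~\ref{ex:kinser}. It applies to any four of five parties, in any order. Theorem~\ref{thm:LMRW}(b) then gives $\Tw_4\subseteq\Stab_4$, and the reverse inclusion was noted above.
\end{proof}

\begin{remark}
Neither uniqueness of the fixed vector nor commutativity of the shifts can be dropped.

First, take five qubits and the XS operators $\sS_A\sS_B\sS_C^3\sS_D^3$ and $\sS_A^3\sS_B\sS_E$. Their common fixed space is spanned by the four basis vectors with $A=C\vee D$, $B=C\wedge D$ and $E=A-B$. Its normalised projection has $I(A:B)>0$, while the right side of \eqref{ing} vanishes. This is the classical counterexample recalled in \cite{LMRW}.

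Second, let $G_A,G_B,G_C,G_D$ be subgroups of a finite group $G$. The vector
\[
 \sum_{g\in G}\ket{gG_A}\ket{gG_B}\ket{gG_C}\ket{gG_D}\ket g
\]
is the only one, up to a scalar, fixed by the simultaneous left translations and by the diagonal product operators that compare each coset with the last register. It violates \eqref{ing} for suitable subgroups of the symmetric group on five letters \cite{MTH}.
\end{remark}

\section{XS-stabiliser states outside the stabiliser cone}\label{sec:xs}

\subsection{Quadratic systems}

Let $y\in\FF_2^m$ and $z\in\FF_2^l$ be independent and uniform. In a \emph{quadratic system}, each party holds some linear forms in $y$, called its \emph{linear bits}, and some bits of the form
\[
 \sigma_j=\ell_j\cdot z+q_j(y),\qquad \ell_j\in\FF_2^l,\quad \deg q_j\le2.
\]
The system is \emph{covariant} if, for each unit vector $t\in\FF_2^m$, there is a linear map $b_t:\FF_2^m\to\FF_2^l$ such that the substitution $(y,z)\mapsto(y+t,z+b_t(y))$ changes each $\sigma_j$ by an affine function $\alpha_{j,t}$ of the linear bits of its holder.

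\begin{lemma}\label{lem:xs}
The Shannon entropy vector of a covariant quadratic system on $N$ parties is the $N$-party entropy vector of an XS-stabiliser state.
\end{lemma}

\begin{proof}
Give $(y,z)$ to the purifier, write all bits into qubits, and take the uniform superposition over $(y,z)$. The reduced state of the $N$ parties is diagonal, with the given distribution. We now apply local isometries, which preserve all entropies.

Apply a Hadamard gate to each qubit $\sigma_j$ and to each qubit of the purifier's copy of $z$. Call the new values $u_j$ and $s$. The sum over $z$ forces $s=\sum_ju_j\ell_j$. Then let each party, including the purifier, append the sum modulo $2$ of every pair of its qubits. The result is proportional to
\[
 \sum_{y,u}(-1)^{\phi(y,u)}\ket{\Lambda(y,u)},\qquad \phi(y,u)=\sum_ju_jq_j(y),
\]
where $\Lambda$ is linear and injective.

Flipping $u_j$ changes $\phi$ by $q_j(y)$. Adding a unit vector $t$ to $y$ changes it by
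\[
 \sum_ju_j\bigl(\ell_j\cdot b_t(y)+\alpha_{j,t}\bigr)=s\cdot b_t(y)+\sum_ju_j\alpha_{j,t}.
\]
In both cases, the change is a sum of constants, values of qubits, and products of two values held by the same party. For bits $\xi,\eta$ we have $(-1)^{\xi\eta}=\mathrm i^{\,\xi+\eta-(\xi\oplus\eta)}$, and the qubit $\xi\oplus\eta$ has been appended. On the support of the state, the change of sign is therefore implemented by a tensor product of powers of $\sS$, up to an overall sign.

It follows that for each unit vector $e$ in the space of pairs $(y,u)$, some XS operator with shift $\Lambda(e)$ fixes the state. Add to these the products of $\sZ=\sS^2$ that check membership in the image of $\Lambda$. Any vector fixed by all these operators is supported on that image, and one of its amplitudes determines the others. Hence the fixed vector is unique up to a scalar.
\end{proof}

\subsection{The magic square}

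Let $y=(a,b,c,d)$, and let $z$ be a single bit. Define three \emph{rows} and three \emph{columns}:
\begin{align*}
 \sR_1&=(a,\ b,\ z+ad+bc+d), & \sK_1&=(a,\ c,\ z+ad),\\
 \sR_2&=(c,\ d,\ z), & \sK_2&=(b,\ d,\ z+bc),\\
 \sR_3&=(a+c,\ b+d,\ z+ad+bc+cd), & \sK_3&=(a+b,\ c+d,\ z+ad+bd+d).
\end{align*}
Denote the third bit of $\sR_i$ by $\rho_i$, and that of $\sK_j$ by $\kappa_j$.

These variables come from the real two-qubit Pauli group, of order $32$. They label the cosets of six subgroups of order $4$, taken from the lines of the Mermin--Peres square. The sign anomaly of the square puts $\sY\otimes\sY$ in one of these subgroups and $-\sY\otimes\sY$ in another. The proofs below use only the displayed formulas.

\begin{lemma}\label{lem:square}
\leavevmode
\begin{enumerate}
\item[(a)] Each row or column has entropy $3$. Two distinct rows, or two distinct columns, have joint entropy $5$. A row and a column have joint entropy $4$, except that $H(\sR_1\sK_1)=5$.
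\item[(b)] Any system in which each party holds one row, one column, or the bit $a$ is covariant.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each row or column consists of two independent linear forms and a bit containing $z$. Two rows, or two columns, contain four independent linear forms, so they determine $y$ and then $z$. The linear forms of $\sR_i$ and $\sK_j$ span a space of dimension $3$, and $\rho_i+\kappa_j$ is given by
\[
\begin{array}{c|ccc}
 &\kappa_1&\kappa_2&\kappa_3\\ \hline
 \rho_1& bc+d&(a+1)d&b(c+d)\\
 \rho_2& ad&bc&(a+b+1)d\\
 \rho_3& c(b+d)&(a+c)d&(b+d)(c+d)
\end{array}
\]
Each entry except the first is a function of the linear forms in its row and column, so the joint entropy is $4$. The first entry, together with $a,b,c$, determines $d$.

(b) The following table lists four substitutions and the changes they cause.
\[
\begin{array}{l|cccccc}
 &\rho_1&\rho_2&\rho_3&\kappa_1&\kappa_2&\kappa_3\\ \hline
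 a\mapsto a+1,\ z\mapsto z+d&0&d&0&0&d&0\\
 b\mapsto b+1,\ z\mapsto z+c&0&c&0&c&0&c+d\\
 c\mapsto c+1&b&0&b+d&0&b&0\\
 d\mapsto d+1&a+1&0&a+c&a&0&a+b+1
\end{array}
\]
Each change is an affine function of the linear bits of the row or column concerned.
\end{proof}

For $i\ne i'$ and $j\ne j'$, part (a) gives $I(\sR_i:\sR_{i'})=1$, and also
\begin{equation}\label{eq:ci}
 I(\sR_i:\sR_{i'}|\sK_j)=0,\qquad I(\sK_j:\sK_{j'}|\sR_i)=0,
\end{equation}
provided that the expression does not contain both $\sR_1$ and $\sK_1$. The bit $a$ is a function of each member of this exceptional pair, and it is independent of each of the other two rows. Hence
\begin{equation}\label{eq:a}
 I(\sR_1:\sK_1|a)=3+3-5-1=0,\qquad I(a:\sR_2)=I(a:\sR_3)=0.
\end{equation}

\subsection{The non-planar tree inequalities}

\begin{theorem}\label{thm:tree}
A reduced tree inequality holds for all XS-stabiliser states if and only if its graph is planar. If the graph is not planar, there is an XS-stabiliser state with $I(1:2)=1$ for which every term on the right side vanishes.
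\end{theorem}

\begin{proof}
Planarity is sufficient by Theorem~\ref{thm:planar}. For the converse, we assign a row, a column or the bit $a$ to each vertex, with two distinct rows at $1$ and $2$. By Lemmas~\ref{lem:xs} and~\ref{lem:square}, the entropies of any such assignment are those of an XS-stabiliser state, and $I(1:2)=1$.

Call an inner vertex $k$ \emph{settled} if $I(r_k:s_k|k)=0$. A vertex is settled whenever it carries the same variable as one of its children. To \emph{fill} an inner vertex with a variable $\mathsf U$ is to assign $\mathsf U$ to it and to all its inner descendants. If $I(1:2|\mathsf U)=0$, this settles all of them, since each has either an inner child or the children $1,2$.

A \emph{fork} is a vertex with two inner children. Suppose that the tree descending from $o$ has a fork, and choose a fork $k_0$ with no other fork below it. Let $k_0,k_1,\dots,k_m=o$ be the path to the root. For $1\le i\le m$, let $t_i$ be the child of $k_i$ other than $k_{i-1}$.

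\emph{Case 1: some $t_i$ is inner.} Put $\sR_2$ and $\sR_3$ at the vertices $1$ and $2$. Fill the two children of $k_0$ with $\sK_2$ and $\sK_3$, and fill $t_i$ with $\sK_1$. Assign $\sR_1$ to $k_0,\dots,k_{i-1}$, assign $a$ to $k_i,\dots,k_m$, and assign $\sR_3$ to all remaining inner vertices.

By \eqref{eq:ci}, the filled subtrees and $k_0$ are settled. By \eqref{eq:a}, so is $k_i$. Every other inner vertex copies a child. The root $o$ carries $a$ and $o'$ carries $\sR_2$ or $\sR_3$, so $I(o:o')=0$.

\emph{Case 2: all $t_i$ lie in $\{1,2\}$, and they are not all equal.} Let $i$ be the largest index with $t_i\ne t_m$, so that $t_{i+1}=t_m$. Put $\sR_1$ at $t_m$ and $\sR_3$ at $t_i$. Fill the children of $k_0$ with $\sK_2$ and $\sK_3$. Assign $\sR_2$ to $k_0,\dots,k_{i-1}$, assign $\sK_1$ to $k_i$, assign $a$ to $k_{i+1},\dots,k_m$, and assign $\sR_3$ to all remaining inner vertices.

By \eqref{eq:ci}, the filled subtrees, $k_0$ and $k_i$ are settled. By \eqref{eq:a}, so is $k_{i+1}$. Every other inner vertex copies a child. Since the inequality is reduced, $o'\ne t_m$. Thus $o'$ carries $\sR_3$, and again $I(o:o')=0$.

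The same constructions apply with $o$ and $o'$ exchanged. It remains to show that $\Gamma$ is planar if neither case applies to either tree.

A tree without a fork is a path. Draw it horizontally, with vertex $1$ above it, vertex $2$ below it, and the edge $12$ passing round one end. All edges from the path to $1$ and $2$ can then be drawn without crossings.

Otherwise, the tree consists of a path through $k_0$, formed by its two branches, and a possibly empty tail $k_1,\dots,k_m$ with all $t_i$ equal. Draw the path as before. Draw the tail, together with its edges to $t_1$, in a thin strip from $k_0$ to $t_1$.

So each tree, together with $1$ and $2$, spans a planar graph. Two planar graphs that share only the edge $12$ and its ends have a planar union.
\end{proof}

\subsection{Six parties}

The constructions above use at least seven parties besides the purifier. We can save one by splitting rows and columns between parties.

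\begin{theorem}\label{thm:six}
There is an XS-stabiliser state $\ket\psi$ of six parties and a purifier for which the left side of \eqref{eq:six} is $1$ and every term on the right side is $0$. For every $N\ge6$, some XS-stabiliser entropy vector therefore lies outside $\Stab_N$, and $\Stab_N\subsetneq\Tw_N$.
\end{theorem}

\begin{proof}
Let $m_1,\dots,m_4$ be further independent uniform bits, and put
\begin{align*}
 A&=(a,\ m_1,\ m_3), & B&=(b,\ m_1+\rho_1,\ m_4+\kappa_2), & E&=\sR_3,\\
 D&=(d,\ m_2,\ m_4), & C&=(c,\ m_2+\rho_2,\ m_3+\kappa_1), & F&=\sK_3.
\end{align*}
This is a quadratic system, with $(z,m_1,\dots,m_4)$ in the role of $z$. Extend the first substitution of Lemma~\ref{lem:square}(b) by adding $d$ to $m_2$ and $m_4$. Extend the fourth by adding $a$ to $m_1$ and $m_3$. The table in that proof then shows that the system is covariant, so Lemma~\ref{lem:xs} applies.

The pairs $AB$, $CD$, $AC$ and $BD$ can compute $\sR_1$, $\sR_2$, $\sK_1$ and $\sK_2$, respectively. Each pair has its own mask $m_i$. Hence
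\[
 H(J)=H_0(J)+\nu(J),
\]
where $\nu(J)$ counts the pairs among these four that meet $J$, and $H_0(J)$ is the joint entropy of the linear bits in $J$ and of the rows and columns whose holders all lie in $J$.

The contribution of $\nu$ to $I(X:Y|Z)$ is the number of the four pairs that meet both $X$ and $Y$ and avoid $Z$. This is zero for every term in \eqref{eq:six}. Lemma~\ref{lem:square}(a) gives the required values of $H_0$:
\[
\begin{array}{c|l}
 H_0(J)&J\\ \hline
 1&A\\
 3&AB,\ CD,\ AC,\ BD,\ E,\ F\\
 4&AE,\ ACD,\ ACE,\ ABD,\ ABF,\ BCD,\ BDE,\ CDF,\ EF\\
 5&ABC,\ CDE,\ ACDE,\ ABDF,\ BCDE,\ CDEF
\end{array}
\]
Thus $I(CD:E)=3+3-5=1$. On the right side, $I(A:E)=1+3-4=0$ and $I(B:C|A)=3+3-5-1=0$. Each of the other four terms equals $4+4-5-3=0$.

By Proposition~\ref{prop:six}, this entropy vector is not in $\Stab_6$. For $N>6$, add trivial parties; inequality \eqref{eq:six} still holds on $\Stab_N$, since the extra parties can be merged with the purifier.
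\end{proof}

\begin{corollary}
For every $k\ge1$, the entropy of any pure stabiliser state of seven parties, in any local dimensions, differs from that of $\ket\psi^{\otimes k}$ by at least $k/18$ on some cut. In particular, no Pauli stabiliser state has the same Schmidt rank as $\ket\psi$ on every cut.
\end{corollary}

\begin{proof}
After cancellation, \eqref{eq:six} contains $18$ entropies, each with coefficient $\pm1$. The state $\ket\psi^{\otimes k}$ violates it by $k$, and every stabiliser state satisfies it. For both kinds of state, the entropy is the logarithm of the Schmidt rank, by Proposition~\ref{prop:entropy}.
\end{proof}

\section{Conclusion}\label{sec:concl}

The four-party theorem of \cite{LMRW} remains true when the Weyl phases are replaced by arbitrary local phases. Its companion for more parties fails as soon as the gate $\sS$ is admitted, and for reduced tree inequalities it fails exactly when the graph is not planar. One value of $N$ lies between Corollary~\ref{cor:four} and Theorem~\ref{thm:six}.

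\begin{question}
Is $\Tw_5=\Stab_5$?
\end{question}

We have not classified the inequalities in which the variables of a tree overlap, nor the more general forest inequalities of \cite{DFZ}. Stabiliser states also satisfy every balanced inequality that is valid for the Shannon entropy \cite{GW}. Our counterexamples have classical entropy vectors, and we do not know whether this property extends to all XS-stabiliser states.

\paragraph{Related work.}
Song and Cao \cite{SC} showed that the stabiliser cone depends on the local dimension from six parties on. Their separations take place inside $\Stab_N$, whereas the vector of Theorem~\ref{thm:six} lies outside it. Finite groups that violate \eqref{ing} or five-variable inequalities of \cite{DFZ} were found in \cite{MTH,MTO}. Khazaei \cite{Khazaei} used the P\'alfy--Szab\'o identity to separate the entropy cones of abelian groups and of normal subgroups at sixteen variables. Normal subgroups have common informations \cite{LMRW}, so that example satisfies the inequalities which fail here.

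\end{document}
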